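\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\parskip 0.2 cm
\def\a{\alpha}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\cl{\mathop{\rm cl}}
\def\hf{\hfill$\Box$}

\begin{center}
{\bf\Large Abel and Ces\`aro Limits in Scalar Discrete Optimal Control: Polynomial Counterexamples and a Tauberian Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} Shvartsman \cite{S} gave a planar discrete time control system whose optimal values have different Abel and Ces\`aro asymptotics. We determine how far the dimension and the degree of such an example can be lowered. We work with continuous systems on a compact invariant interval, with a compact connected control set and a continuous cost. A cubic system with a quadratic cost has limits exactly $1/2$ and $3/4$ on an interval of initial states. Different limits also occur for dynamics quadratic in the state, with a control-dependent cost, and never for affine dynamics. Our main theorem shows that every scalar counterexample contains one particular configuration, which we call a one-way interval. If the reachable set contains none, then either limit exists whenever the other does, and they agree; no uniformity of convergence is assumed. In particular, for order preserving scalar systems both limits always exist and are equal.

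\section{Introduction}

Let $Y\subset\mathbb R$ be a compact interval, let $U$ be a compact connected metric space, and let $f:Y\times U\to Y$ and $g:Y\times U\to\mathbb R$ be continuous. We study the system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\qquad u(t)\in U,\qquad y(0)=y_0,
\end{equation}
and its optimal values
$$
V_T(y_0):=\frac1T\min_{u(\cdot)}\sum_{t=0}^{T-1}g(y(t),u(t)),\qquad
h_\a(y_0):=(1-\a)\min_{u(\cdot)}\sum_{t=0}^{\infty}\a^tg(y(t),u(t)).
$$
Both are continuous in $y_0$. This setting also covers compact convex control sets $U(y)\subset\mathbb R^l$ that are Hausdorff continuous in $y$ and keep the state in $Y$: take a large ball for $U$ and compose $f$ and $g$ with the projection onto $U(y)$.

Our subject is the relation between the {\em Ces\`aro} and {\em Abel limits}
\begin{equation}\label{lims}
\lim_{T\to\infty}V_T(y_0)\quad\hbox{and}\quad\lim_{\a\uparrow1}h_\a(y_0).
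\end{equation}
Without control it is settled by the theorem of Hardy and Littlewood \cite{HL}: the Ces\`aro means of a bounded sequence converge if and only if its Abel means do, and then to the same number.

With control, Lehrer and Sorin \cite{LS} proved the same equivalence for convergence that is uniform in the initial state; see \cite{OV} for continuous time and \cite{K} for games. They also showed, on a discrete unbounded state space, that pointwise limits may differ. Planar examples in continuous time are given in \cite{OV,QR}. Shvartsman \cite{S} constructed a planar discrete time example with continuous data and a compact state space, in which the values are asymptotically close to $1/2$ and $3/4$. In the positive direction, Renault \cite{R} proved that nonexpansive problems with a precompact state space and uniformly continuous payoffs have a {\em uniform value}. In our notation this means that both limits \eqref{lims} exist and equal
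$$
v(y_0):=\inf_{u(\cdot)}\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}g(y(t),u(t)).
$$

The motivation in \cite{S} comes from linear programming. Borkar, Gaitsgory and Shvartsman associate with \eqref{sys} an infinite-dimensional linear program with value $k^*(y_0)$ and its dual with value $d^*(y_0)$. For continuous value functions they prove \cite[Proposition 2.3 and Theorem 3.1]{BGS} that
\begin{equation}\label{LP}
d^*(y_0)\le\liminf_{T\to\infty}V_T(y_0),\qquad \limsup_{\a\uparrow1}h_\a(y_0)\le k^*(y_0).
\end{equation}
An Abel limit above the Ces\`aro limit therefore forces a duality gap.

In \cite{OV,QR,S} one coordinate is a position, and a second one stores a speed adapted to the horizon. In Section 2 we show that one coordinate is enough. The system
\begin{equation}\label{cubic}
f(y,u)=2(1-u)\,y(1-y)+u\left(y+2(1-y)(y-\tfrac12)^2\right),\qquad g(y)=y(3-2y),
\end{equation}
with $Y=U=[0,1]$, has Ces\`aro limit $1/2$ and Abel limit $3/4$ at every $y_0\in(1/2,1)$. We also give an example that is quadratic in $y$, with a continuous control-dependent cost. Both rely on a {\em one-way interval}: an invariant open interval in which the state can jump from near one endpoint to near the other, but cannot return.

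In Section 3 we prove that there is no other mechanism on the line. If the reachable set contains no one-way interval, then the Hardy--Littlewood equivalence holds for the optimal values at the given initial state, for every continuous cost. It follows that degree two is optimal and that order preserving scalar systems have a uniform value. Unlike the results of \cite{LS,R}, these statements require neither uniform convergence nor nonexpansiveness. They fail for disconnected control sets. We have not found scalar counterexamples with continuous data, or a Tauberian theorem of this kind, in the literature.

For $A\subset Y$ we write $F(A):=f(A\times U)$, and $F^n$ denotes the $n$th iterate of $F$. The map $F$ takes compact sets to compact sets and, since $U$ is connected, intervals to intervals. We will use the identities
\begin{equation}\label{abel}
(1-\a)\sum_{t=0}^\infty\a^ta_t=(1-\a)^2\sum_{T=1}^\infty\a^{T-1}\sum_{t=0}^{T-1}a_t,\qquad (1-\a)^2\sum_{T=1}^\infty T\a^{T-1}=1,
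\end{equation}
valid for any bounded sequence $(a_t)$.

\section{Examples}

We first isolate a pattern of costs that separates the two limits, and then produce it on the line. In this section $o(t)$ denotes a quantity whose absolute value is at most $\eta t+C_\eta$ for every $\eta>0$, where $C_\eta$ depends neither on $t$ nor on the process under consideration.

\subsection{A Three-Phase Cost Pattern}

The pattern goes back to \cite{LS} and also underlies \cite{OV,QR,S}: pay $1$ for $n$ steps, then $0$ for $\theta n$ steps, and then $1$ forever. Fix $\theta>0$. For a process starting at $y_0$ and an integer $n\ge0$, put
$$
G(T):=\sum_{t=0}^{T-1}\bigl(1-g(y(t),u(t))\bigr),\qquad P_n(T):=\min\{(T-n)_+,\,\theta n\}.
$$

{\bf Proposition 1.} {\em Assume that, with error terms uniform in $n$,

{\rm(a)} for every process there is $n$ such that $G(T)\le P_n(T)+o(T)$ for all $T$;

{\rm(b)} for every $n$ there is a process such that $G(T)\ge P_n(T)+o(T)$ for all $T$.

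Then both limits \eqref{lims} exist, and
\begin{equation}\label{val}
\lim_{T\to\infty}V_T(y_0)=\frac1{1+\theta}\ <\ 1-\frac{\theta}{(1+\theta)^{1+1/\theta}}=\lim_{\a\uparrow1}h_\a(y_0).
\end{equation}}

{\bf Proof.} We have $T(1-V_T(y_0))=\max_nP_n(T)+o(T)=\theta T/(1+\theta)+o(T)$, which gives the first limit. Next, uniformly in $n$,
$$
(1-\a)^2\sum_{T\ge1}\a^{T-1}P_n(T)=\a^n-\a^{(1+\theta)n}+O(1-\a).
$$
By \eqref{abel}, $1-h_\a(y_0)-\sup_n(\a^n-\a^{(1+\theta)n})\to0$ as $\a\uparrow1$. The numbers $\a^n$ are $(1-\a)$-dense in $[0,1]$, so the supremum tends to $\max_{0\le s\le1}(s-s^{1+\theta})=\theta(1+\theta)^{-1-1/\theta}$. This is less than $\theta/(1+\theta)$. \hf

Since $|P_{n+1}-P_n|\le1+\theta$, it is enough to verify (b) for all large odd $n$.

\subsection{One-Way Intervals}

Let $p\ne q$ be points of $Y$, in either order, and let $I$ be the open interval between them. We call $I$ a {\em one-way interval} of period $m\ge1$ if

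(i) $F^m(I)\subset I$ and $F^m(p)=\cl I$;

(ii) for some $c\in I$, $F^m$ maps the closed interval between $q$ and $c$ into itself;

(iii) some composition $\ph=f(\cdot,u_m)\circ\dots\circ f(\cdot,u_1)$ satisfies $\ph(q)=q$ and $|\ph(y)-q|>|y-q|$ for all $y\in I$ sufficiently close to $q$.

The definition does not involve the cost. The idea is that time spent approaching $p$ allows a landing close to $q$, and hence a long stay near $q$. By (ii), this exchange can be made only once.

Suppose that $m=1$, and choose an affine coordinate in which $q=0$ and $p=1$. Write $F(y)=[f_-(y),f_+(y)]$; the functions $f_\pm$ are continuous. We call $I$ {\em hyperbolic} if the following limits exist and lie in the indicated ranges:
$$
\lambda:=\lim_{y\uparrow1}\frac{1-f_+(y)}{1-y}\in(0,1),\qquad
\mu:=\lim_{y\downarrow0}\frac{f_-(y)}y\in(1,\infty),
$$
$$
k:=\lim_{y\uparrow1}\frac{\ln f_-(y)}{\ln(1-y)}\in(0,\infty).
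$$
In this case every sufficiently small $d\in(0,c]$ satisfies
\begin{equation}\label{d}
f_-(y)>y\ \hbox{ on }(0,d),\qquad f_-(y)\ge d\ \hbox{ on }[d,c].
\end{equation}
The exchange rate turns out to be a ratio of logarithms of multipliers, much as for time averages near heteroclinic cycles \cite{G}.

{\bf Theorem 1.} {\em Let $(0,1)$ be a hyperbolic one-way interval of period one, and let $d\in(0,c]$ satisfy \eqref{d}. Let $g=g(y)$ be continuous, with $g(0)=0$, $g=1$ on $[d,c]\cup\{1\}$, and $g\ge1$ on $[c,1]$. Then \eqref{val} holds with
$$
\theta=\frac{k\ln(1/\lambda)}{\ln\mu}
$$
for every $y_0\in(0,1)$ such that $f_+(y)>y$ on $[y_0,1)$. In particular, it holds for all $y_0<1$ sufficiently close to $1$.}

{\bf Proof.} Note that $y_0>c$, since $f_+(c)\le c$. Put $A(y):=-\ln(1-y)$ and $B(y):=-\ln y$.

By (i) and (ii), $f_+$ is bounded away from $1$ on every interval $[0,y']$ with $y'<1$. Hence for each $\eta>0$ there is $C$ such that $A(f_+(y))\le\max\{C,\,A(y)+\ln(1/\lambda)+\eta\}$ on $(0,1)$. Every trajectory from $y_0$ therefore satisfies
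\begin{equation}\label{e1}
A(y(t))\le t\ln(1/\lambda)+o(t).
\end{equation}
Equality holds for the orbit of $f_+$, which increases to $1$. By the definition of $k$,
\begin{equation}\label{e2}
B(f(y,u))\le B(f_-(y))=kA(y)+o(A(y)),\qquad c\le y<1.
\end{equation}

We claim that every trajectory $x(\cdot)$ starting at a point $x\in(0,c]$ satisfies
\begin{equation}\label{e3}
\sum_{t=0}^{\ell-1}(1-g(x(t)))\le\min\Bigl\{\ell,\frac{B(x)}{\ln\mu}\Bigr\}+o(\ell+B(x)),
\end{equation}
with equality for the orbit of $f_-$. Given $\eta>0$, take $\sigma\in(0,d/2)$ such that $|g|\le\eta$ on $[0,\sigma]$ and $|1-g|\le\eta$ on $[d-\sigma,c]$. By (ii) and \eqref{d}, the trajectory stays in $(0,c]$, increases while it is below $d$, and cannot leave $[d,c]$. Thus it spends an initial period in $(0,\sigma)$, then a uniformly bounded number of steps in $[\sigma,d-\sigma]$, and the remaining time in $(d-\sigma,c]$. If $\sigma$ is small enough, the initial period has length at most $(1/\ln\mu+\eta)B(x)+C$. For the orbit of $f_-$ it has length at least $(1/\ln\mu-\eta)B(x)-C$. This proves the claim.

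To verify (a) of Proposition 1, let $n$ be the first time at which $y(n)\le c$. If there is no such time, then $G\le0=P_0$. Otherwise $G(T)\le0$ for $T\le n$. By \eqref{e1} and \eqref{e2}, $B(y(n))/\ln\mu\le\theta n+o(n)$, so \eqref{e3} gives (a) for $T>n$.

To verify (b), take $n$ large, follow $f_+$ for $n-1$ steps, and follow $f_-$ afterwards. Since $g(f_+^t(y_0))\to1$, we have $G(T)=o(T)$ for $T\le n$. Moreover, $y(n)\le c$ and $B(y(n))/\ln\mu=\theta n+o(n)$. The equality case of \eqref{e3} gives (b) for $T>n$. \hf

\subsection{Cubic System}

{\bf Proposition 2.} {\em For the data \eqref{cubic} and every $y_0\in(1/2,1)$,
$$
\lim_{T\to\infty}V_T(y_0)=\frac12,\qquad\lim_{\a\uparrow1}h_\a(y_0)=\frac34,\qquad k^*(y_0)-d^*(y_0)\ge\frac14 .
$$}

{\bf Proof.} The endpoints of $F(y)$ are $f(y,0)=2y(1-y)$ and $f(y,1)$. The latter satisfies
$$
f(y,1)-y=2(1-y)(y-\tfrac12)^2,\qquad f(y,1)-\tfrac12=(y-\tfrac12)\,y\,(3-2y),
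$$
$$
1-f(y,1)=(1-y)\left(1-2(y-\tfrac12)^2\right).
$$
It follows that $(0,1)$ and $[0,1/2]$ are invariant, $F(1)=[0,1]$, and $F(1/2)=\{1/2\}$. Also, $f_-(y)>y$ on $(0,1/2)$ and $f_+(y)>y$ on $(1/2,1)$. Thus $(0,1)$ is a hyperbolic one-way interval with $\ph=f(\cdot,0)$, $c=d=1/2$, $\lambda=1/2$, $\mu=2$ and $k=1$. Since $g(y)-1=(1-y)(2y-1)$, Theorem 1 applies with $\theta=1$. The last assertion follows from \eqref{LP}. \hf

\subsection{Quadratic System}

The degree can be lowered by using period two. Let $Y=[-1,2]$, $U=[0,1]$ and
\begin{equation}\label{quad}
f(y,u)=(1-u)f_0(y)+uf_1(y),\qquad f_0(y)=\tfrac23\,y(y-2),\qquad f_1(y)=\tfrac1{14}\,y(y-9).
\end{equation}

{\bf Proposition 3.} {\em For the system \eqref{quad} there is a continuous cost $g(y,u)$ such that \eqref{val} holds with $\theta=\ln(21/20)/(2\ln(4/3))$ for all $y_0<2$ sufficiently close to $2$.}

{\bf Proof.} Both $f_0$ and $f_1$ map $(0,2)$ into $(-1,0)$ and $(-1,0)$ into $(0,2)$. The interval $Z:=[-2/3,32/27]$ is invariant. Indeed, $\min f_0=-2/3$ and $f_0(-2/3)=32/27$, while $f_1$ decreases on $Z$ from $29/63$ to $-3376/5103>-2/3$. From $|f(y,u)|\ge|y|\min\{\frac23(2-y),\frac12\}$ we get
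\begin{equation}\label{q1}
|f(y,u)|\ge|y|/2\ \hbox{ on }Z,\qquad |f(y,u)|\ge(2-y)/9\ \hbox{ on }Y\setminus Z.
\end{equation}

For $y\ne0$ let $W(y):=\max\{0,-\log_{4/3}(4|y|)\}$. Put $g=1$ for $y\notin Z$, and
$$
g(y,u):=\max\{0,\ 1+W(f(y,u))-W(y)\},\qquad y\in Z\setminus\{0\}.
$$
By \eqref{q1}, $g=1$ whenever $|y|\ge1/2$. For small $y$ we have $W(f(y,u))-W(y)=-\log_{4/3}|f(y,u)/y|$. Hence $g$ extends to a continuous function on $Y\times U$, with $g(0,0)=0$.

For $y$ near $2$, $\max F^2(y)=H(y)$, where $H:=f_0\circ f_1$. We have $H(2)=2$ and $H'(2)=20/21$. The argument used for \eqref{e1}, applied to $F^2$, shows that every trajectory from $y_0$ satisfies
$$
-\ln(2-y(t))\le\tfrac t2\ln(21/20)+o(t);
$$
at odd times this is trivial because $y(t)<0$. If the trajectory never enters $Z$, then $G=0$. Otherwise let $n$ be its entrance time. By \eqref{q1}, $W(y(n))\le\theta n+o(n)$. From time $n$ on, $1-g\le\min\{1,\,W(y(t))-W(y(t+1))\}$. Therefore $G(T)\le\min\{(T-n)_+,W(y(n))\}$, which gives (a) of Proposition 1.

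For (b), let $n=2j+1$. Apply the pair of controls $1,0$ exactly $j$ times, and then the control $0$ forever. If $y_0$ is close to $2$, the cost is $1$ before time $n$, and $y(n)=f_0(H^j(y_0))\in Z$ satisfies $W(y(n))=\theta n+o(n)$. We have $|f_0(y)|\ge\frac76|y|$ for $|y|\le1/4$, and $|f_0(y)/y|\to4/3$ as $y\to0$. So the trajectory stays in $(-1/4,1/4)$ for $\theta n+o(n)$ steps. For any fixed neighborhood of $0$, all but boundedly many of these steps are spent in that neighborhood, so their total cost is $o(n)$. Afterwards the trajectory remains in the $f_0$-invariant set $\{y\in Z:|y|\ge1/4\}$, where $g(y,0)=1$. This gives (b). \hf

\section{Tauberian Theorem}

We now show that one-way intervals cannot be avoided. The problem will be reduced to an invariant interval of reachable states. The difficulty is that a trajectory may linger near an endpoint that is cheap but unreachable. We handle this by deforming such trajectories into periodic ones.

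\subsection{Processes in an Invariant Interval}

In this subsection $0\le g\le1$, $J\subset Y$ is an interval with $F(J)\subset J$, and $E:=\cl J\setminus J$ is the set of its missing endpoints. We assume that

(A1) if $p,q\in E$ and $q\in F(p)$, then $p\in F(p)$;

(A2) $J$ is not a one-way interval of period one.

Let $\kappa:=\inf_{y\in J}v(y)$. For a finite process $\pi=(y(0),u(0),\dots,u(n-1),y(n))$ in $J$, put
$$
|\pi|:=n,\qquad S(\pi):=\sum_{t=0}^{n-1}\bigl(g(y(t),u(t))-\kappa\bigr).
$$
Each term lies in $[-1,1]$. A closed process can be repeated forever, so
\begin{equation}\label{closed}
S(\pi)\ge0\quad\hbox{if }y(n)=y(0).
\end{equation}

For $e\in E$ let $b_e:=\min\{g(e,u):f(e,u)=e\}$, and let $u_e$ be a minimizer. If $e\notin F(e)$, set $b_e=+\infty$. We call $e$ {\em cheap} if $b_e<\kappa$.

Fix a nonempty compact set $K\subset J$, and fix $\ve>0$ such that $b_e+\ve<\kappa$ for every cheap $e$. Take $\delta>0$ so small that the sets $D_e:=\{y\in J:|y-e|\le\delta\}$, $e\in E$, are disjoint from each other and from $K$, and

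(D1) $g(y,u)\ge b_e-\ve$ whenever both $y$ and $f(y,u)$ lie in $D_e$ (if $b_e=+\infty$, there are no such pairs);

(D2) if $e$ is cheap, then $g(y,u_e)\le b_e+\ve$ on $D_e$;

(D3) if $p,q\in E$ are distinct, then $F(y)\not\subset D_q$ for all $y\in D_p$, and $F(D_p)$ meets $D_q$ only if $F(p)=\cl J$.

Properties (D1) and (D2) hold for small $\delta$ by continuity and compactness. For (D3), if $q\notin F(p)$, then $F(D_p)\cap D_q=\emptyset$ for small $\delta$. If $q\in F(p)$, then $F(p)=\cl J$ by (A1), and $f(y,u_p)$ is near $p$ for $y\in D_p$.

Put $D:=\bigcup_{e\in E}D_e$, $K_0:=\cl(J\setminus D)$ and $K_1:=F(K_0)$. Both $K_0$ and $K_1$ are compact subsets of $J$.

The first estimate uses a cutting argument of the type found in \cite[Lemma 3.4]{R}.

{\bf Proposition 4.} {\em For every compact $Z\subset J$ there is an integer $M(Z)$ such that each process of length at least $M(Z)$ starting in $Z$ has an initial part $\pi'$ with $1\le|\pi'|\le M(Z)$ and $S(\pi')\ge-\ve|\pi'|$. Consequently, $S(\pi)\ge-\ve|\pi|-M(Z)$ for every process $\pi$ that stays in $Z$.}

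{\bf Proof.} If the first assertion failed, compactness of $Z\times U^{\mathbb N}$ would give an infinite process starting in $Z$, all of whose averages are at most $\kappa-\ve$. This contradicts the definition of $\kappa$. The second assertion follows by cutting off such initial parts until fewer than $M(Z)$ steps remain. \hf

The key step is the next statement. A process that ends very near a cheap endpoint can be redirected, at little cost, so as to hit a prescribed point exactly.

{\bf Proposition 5.} {\em Let the left endpoint $q$ of $J$ belong to $E$ and be cheap, and let $X\subset D_q$ be nonempty and compact. There are $r\in(0,\delta]$ and $C$ with the following property. Let $x\in X$, and let $\pi$ be a process in $J$ with initial state $\ge x$ and final state $<q+r$. Then there is a process $\pi'$ with the same initial state and with final state $x$ such that
$$
S(\pi')\le S(\pi)+2\ve|\pi|+C.
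$$
The symmetric statement holds at the right endpoint.}

{\bf Proposition 6.} {\em There is $C_0\ge0$ such that $S(\pi)\ge-2\ve|\pi|-C_0$ for every process $\pi$ that starts in $K_1$ and has all its states in $D$.}

We postpone the proofs of Propositions 5 and 6 to the Appendix. A trajectory may enter $D$ many times, so we must still prevent the additive constants from accumulating.

{\bf Proposition 7.} {\em We have $\displaystyle\liminf_{T\to\infty}\min_{y\in K}V_T(y)\ge\kappa$.}

{\bf Proof.} Take integers $L\ge1/\ve$ and $N_1\ge(C_0+1)/\ve$. For $j=1,\dots,L$ define successively the compact set $Q_j:=\bigcup_{0\le i\le N_j}F^i(K_0)\subset J$ and an integer $N_{j+1}>\max\{N_j,M(Q_j)/\ve\}$.

Let $\pi$ be a process of length $T$ starting in $K$. A {\em run} is a maximal set of consecutive times $t\in\{0,\dots,T-1\}$ with $y(t)\in D$. Each run is immediately preceded by a state in $K_0$. By the pigeonhole principle, there is $j\le L$ such that the runs with sizes in $[N_j,N_{j+1})$ contain at most $\ve T$ times in total. Call these runs {\em medium}, and call runs of size at least $N_{j+1}$ {\em long}. At all times outside the medium and long runs, the state lies in $Q_j$.

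By Proposition 6, a long run of size $\ell$ contributes at least $-2\ve\ell-C_0-1\ge-3\ve\ell$ to $S(\pi)$.

The times outside the long runs form at most $T/N_{j+1}+1$ intervals. We traverse each of them from left to right, and stop when fewer than $M(Q_j)$ of its times remain. If the current time belongs to a medium run, we advance one step, which contributes at least $-1$. Otherwise the state is in $Q_j$, and we advance by an initial part given by Proposition 4, which contributes at least $-\ve$ per step. Adding up,
$$
S(\pi)\ge-3\ve T-\ve T-M(Q_j)\Bigl(\frac T{N_{j+1}}+1\Bigr)\ge-5\ve T-\max_{i\le L}M(Q_i).
$$
The last constant depends neither on $\pi$ nor on $T$, and $\ve$ can be taken arbitrarily small. \hf

\subsection{Systems without One-Way Intervals}

We return to the general system \eqref{sys} and prove our main result.

{\bf Theorem 2.} {\em Assume that the reachable set $\bigcup_{t\ge0}F^t(y_0)$ contains no one-way interval of any period. Then, for every continuous cost $g(y,u)$, the two limits \eqref{lims} either both fail to exist, or both exist and are equal. If, in addition, the sets $F^t(y_0)$, $t\ge0$, are not pairwise disjoint, then both limits exist and equal $v(y_0)$.}

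{\bf Proof.} We may assume that $0\le g\le1$. The sets $R_t:=F^t(y_0)$ are compact intervals. We distinguish two cases, as is customary for iterates of an interval under a single map (see \cite{BC}).

Suppose first that the $R_t$ are pairwise disjoint. Then their lengths tend to zero. Let $(y^*(\cdot),u^*(\cdot))$ be a process from $y_0$ in which $u^*(t)$ minimizes $g(y^*(t),\cdot)$, and put $a_t:=g(y^*(t),u^*(t))$. By uniform continuity of $g$, there are $\omega_t\to0$ such that $g(y(t),u(t))\ge a_t-\omega_t$ for every process from $y_0$. Hence
\begin{equation}\label{wand}
V_T(y_0)-\frac1T\sum_{t=0}^{T-1}a_t\to0,\qquad h_\a(y_0)-(1-\a)\sum_{t=0}^\infty\a^ta_t\to0,
\end{equation}
and the Hardy--Littlewood theorem applies.

Suppose now that $R_n\cap R_{n+m}\ne\emptyset$ for some $n\ge0$ and $m\ge1$. Then consecutive sets in the union $J:=\bigcup_{i\ge0}R_{n+im}$ intersect, so $J$ is an interval. Also $J=R_n\cup F^m(J)$. With $E=\cl J\setminus J$, taking closures gives $\cl J=J\cup F^m(E)$. Thus $E\subset F^m(E)$.

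We claim that $F^{2m}$ satisfies (A1). Let $p,q\in E$ be distinct, with $q\in F^{2m}(p)$. If $p\in F^m(p)$, then $p\in F^{2m}(p)$. Otherwise $p\in F^m(q)$, because $E\subset F^m(E)$. Take $z\in F^m(p)$ with $q\in F^m(z)$. Since $J$ is invariant under $F^m$, we have $z\in E$, and so $z=q$. Again $p\in F^{2m}(p)$.

Regard $2m$ steps of \eqref{sys} as one step of a new system. Its control set $U^{2m}$ is compact and connected, and its cost is the average of the $2m$ original costs. This system satisfies (A1) on $J$. It satisfies (A2) because all points of $J$ are reachable from $y_0$. For the same reason, its constant $\kappa$ satisfies $v(y_0)\le\kappa$. Every trajectory from $y_0$ is in $R_n$ at time $n$, so Proposition 7 with $K=R_n$ yields
$$
\kappa\le\liminf_{T\to\infty}V_T(y_0)\le\limsup_{T\to\infty}V_T(y_0)\le v(y_0)\le\kappa .
$$
Finally, \eqref{abel} gives $h_\a(y_0)\ge(1-\a)^2\sum_{T}T\a^{T-1}V_T(y_0)$, and the right side tends to $\kappa$. Applied to each fixed process, \eqref{abel} also gives $\limsup_{\a\uparrow1}h_\a(y_0)\le v(y_0)$. \hf

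Thus a one-way interval is necessary for different limits. By Theorem 1, a hyperbolic one of period one is sufficient, for a suitable cost and initial state. We do not claim that every one-way interval produces different limits.

\subsection{Affine and Monotone Systems}

{\bf Corollary.} {\em {\rm(a)} If $f(\cdot,u)$ is affine for every $u$, then the conclusions of Theorem 2 hold for all $y_0$. Hence the degree in Proposition 3 cannot be lowered.

{\rm(b)} If the maps $f(\cdot,u)$ are all nondecreasing or all nonincreasing, then, for every $y_0$ and every continuous $g$, both limits \eqref{lims} exist and equal $v(y_0)$. This applies, in particular, if every $f(\cdot,u)$ is injective.}

{\bf Proof.} (a) An affine map of $Y$ into itself is nonexpansive, so (iii) is impossible. (This is the nonexpansive situation studied in \cite{R}.)

(b) Suppose that there is a one-way interval $I$ of period $m$. By (i), some composition of $m$ maps sends $p$ to $q$ and $I$ into $I$, so it is not nondecreasing. The composition in (iii) fixes $q$ and sends $I$ into $I$, so it is not nonincreasing. But all compositions of $m$ maps are monotone in the same direction. Hence Theorem 2 applies.

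It remains to treat pairwise disjoint $R_t$. The second iterate of a fixed map $f(\cdot,u)$ is nondecreasing, so the trajectory with constant control converges along even times and along odd times. The lengths of $R_t$ tend to zero, so the same is true of $y^*(t)$ and of $a_t=\min_ug(y^*(t),u)$. The averages of $a_t$ therefore converge. By \eqref{wand}, both limits exist and are attained by the process $(y^*,u^*)$, so they equal $v(y_0)$.

Finally, injective continuous maps of an interval are strictly monotone, and their direction does not depend on $u$ because $U$ is connected. \hf

Connectedness of $U$ cannot be dropped from Theorem 2 or from part (b). Let $Y=[-1,3/2]$, $U=\{0,1\}$, $y_0=3/2$ and $g(y)=\min\{1,2|y|\}$. Put $f(y,1)=\max\{y-1,-1\}$, and let $f(\cdot,0)$ be the piecewise linear function with nodes
$$
(-1,-1),\quad(0,0),\quad(\tfrac14,\tfrac12),\quad(\tfrac12,\tfrac12),\quad(1,1),\quad(\tfrac32,\tfrac54).
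$$
Both maps are nondecreasing, so there is no one-way interval. If the control $1$ is first used at time $n-1$, then $y(n)=2^{-n}$. Under the control $0$ the state then doubles until it stops at $1/2$. A second use of the control $1$ sends it to the invariant set $[-1,-1/2]$, where $g=1$. Proposition 1, whose proof does not use connectedness, applies with $\theta=1$ and gives the limits $1/2$ and $3/4$.

\section{Appendix}

Both proofs use the notation of Section 3.1. We begin with an observation about a cheap left endpoint $q$. Put $\ph:=f(\cdot,u_q)$. By (D2) and the inequality $b_q+\ve<\kappa$, no orbit of $\ph$ stays in $D_q$ forever. This has two consequences.

First, $\ph$ has no fixed point in $D_q$, and it cannot satisfy $\ph(y)<y$ throughout $D_q$. Thus
\begin{equation}\label{rep}
\ph(q)=q,\qquad\ph(y)>y\ \hbox{ on }D_q.
\end{equation}

Second, for every compact $Z\subset J$ there is $N(Z)$ such that no orbit of $\ph$ starting in $Z$ has its first $N(Z)$ points in $D_q$. Indeed, $D_q$ is closed in $J$, so the sets $\{z\in Z:\ph^i(z)\in D_q\hbox{ for }0\le i<N\}$ are compact. They decrease with $N$ and have empty intersection.

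{\bf Proof of Proposition 5.} Put $Z:=K_0\cup[\min X,q+\delta]$ and $N:=N(\ph(Z))$. The set $Q:=\bigcup_{0\le i\le N}F^i(Z)$ is a compact subset of $J$ containing $X$. Let $r:=\min Q-q\in(0,\delta]$.

Let $x$ and $\pi$ be as in the statement. We leave $\pi$ unchanged up to the last time at which its state is $\ge x$. We may therefore assume that $|\pi|=n\ge1$ and
$$
y(0)\ge x,\qquad y(1),\dots,y(n)<x,\qquad y(n)\notin Q.
$$
Extend $\pi$ by the control $u_q$ until the first time $\tau>n$ at which $y(\tau)\ge x$. Such a time exists because $(q,x)\subset D_q$.

For $0\le k<n$ and $w\in U$, let $z^{k,w}=(z(1),\dots,z(\tau))\in\mathbb R^\tau$ be the trajectory from $y(0)$ under the controls
$$
u(0),\dots,u(k-1),\ w,\ u_q,\dots,u_q .
$$
For fixed $k$ these vectors form a connected set. Since $z^{k,u_q}=z^{k-1,u(k-1)}$ for $1\le k<n$, the set $\Gamma$ of all the vectors $z^{k,w}$ is connected. Consider the open set
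$$
O:=\{z\in\mathbb R^\tau:\ z(t)<x\ \hbox{ for }1\le t<\tau,\quad z(\tau)>x\}.
$$
The extended trajectory $z^{n-1,u(n-1)}$ belongs to $\Gamma\cap\cl O$.

We claim that $\Gamma\not\subset O$. Suppose otherwise. Taking $k=0$ and using $\tau\ge2$, we get $F(y(0))\subset(q,x)\subset D_q$. By (D3), $y(0)\notin D\setminus D_q$, and hence $y(0)\in Z$. The inclusion $z^{0,u_q}\in O$ shows that the orbit of $\ph(y(0))\in\ph(Z)$ has its first $\tau-1$ points in $D_q$. Thus $n\le\tau-1<N$. Then $y(n)\in Q$, a contradiction.

By connectedness, some $z=z^{k,w}$ lies on the boundary of $O$. So $z(t)\le x$, and in particular $z(t)\in D_q$, for $1\le t<\tau$. Moreover, $z(s)=x$ for some $1\le s\le\tau$. We have $s>k$, because $z(t)=y(t)<x$ for $1\le t\le k$. The points $z(s),\dots,z(\tau-1)$ therefore form an initial piece of the $\ph$-orbit of $x$ lying in $D_q$, and so $\tau-s<N(X)$.

Compare the process generating $z$ with $\pi$. Their costs coincide before time $k$ and differ by at most $1$ at time $k$. For $k<t<n$, (D1) and (D2) give
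$$
g(z(t),u_q)\le b_q+\ve\le g(y(t),u(t))+2\ve .
$$
For $n\le t<\tau$ we have $g(z(t),u_q)<\kappa$. Thus the value of $S$ on this process is at most $S(\pi)+2\ve n+1$. Let $\pi'$ be its part up to time $s$. Dropping the last $\tau-s$ terms increases $S$ by at most $N(X)$, so the assertion holds with $C=N(X)+1$. \hf

{\bf Proof of Proposition 6.} Below, $C$ denotes constants that do not depend on $\pi$. To {\em split $\pi$ at a set $B$} means to cut it into consecutive parts $\pi_1,\pi_2$ at the last time its state lies in $B$; if there is no such time, $\pi_1$ has length zero. Whenever we split, all states of $\pi_2$ after the first will lie in a compact subset of $J$ independent of $\pi$. Proposition 4 then gives $S(\pi_2)\ge-\ve|\pi_2|-C$, so it is enough to prove
\begin{equation}\label{goal}
S(\pi_1)\ge-2\ve|\pi_1|-C .
\end{equation}
We distinguish cases according to the number of passages between the components of $D$.

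{\em Case 1: $\pi$ stays in one set $D_q$.} If $q$ is not cheap, (D1) gives $S(\pi)\ge-\ve|\pi|$. Let $q$ be cheap and, by symmetry, the left endpoint. Take $r$ from Proposition 5 for $X=K_1\cap D_q$, and split $\pi$ at $(q,q+r)$. If $|\pi_1|>0$, Proposition 5 with $x=y(0)$ turns $\pi_1$ into a closed process. Then \eqref{closed} gives \eqref{goal}.

{\em Case 2: $E=\{p,q\}$, and $\pi$ passes both from $D_p$ to $D_q$ and from $D_q$ to $D_p$.} By (D3), $F(p)=F(q)=\cl J$. The endpoints of $F(y)$ are continuous in $y$, so there is $r>0$ such that $F(y)\supset K_1$ on $B:=\{y\in J:\mathop{\rm dist}(y,E)<r\}$. Split $\pi$ at $B$. If $|\pi_1|>0$, then $\pi_1$ can be closed in one step, and \eqref{closed} gives $S(\pi_1)\ge-1$.

{\em Case 3: $E=\{p,q\}$, and $\pi$ consists of a part $\pi_p$ in $D_p$, one step, and a part $\pi_q$ in $D_q$.} We may assume that $q<p$. The part $\pi_p$ is covered by Case 1. If $q$ is not cheap, (D1) gives $S(\pi_q)\ge-\ve|\pi_q|$, and we are done.

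Let $q$ be cheap. By (D3) and \eqref{rep}, the interval $J=(q,p)$ satisfies (i) and (iii) with $m=1$. By (A2), condition (ii) fails. Since $q\in F(q)$, we have $F([q,c])=[q,\beta(c)]$, where $\beta$ is continuous on $[q,p]$ and $\beta(p)=p$. The failure of (ii) means that $\beta(c)>c$ for all $c\in J$. Hence $\beta^j(c)\to p$ for every $c\in J$.

Choose $c_0\in D_q$ with $c_0\le\min K_1$, and then $j$ with $\beta^j(c_0)>\max K_1$. As $x_0\downarrow q$, the endpoints of the interval $F^j([x_0,c_0])$ tend to $q$ and $\beta^j(c_0)$. So we can fix $X=[x_0,c_0]\subset D_q$ with $F^j(X)\supset K_1$. Take $r$ from Proposition 5 for this $X$. None of these choices depends on $\pi$.

If $\pi$ never enters $(q,q+r)$, then $\pi_q$ stays in $[q+r,q+\delta]$, and Proposition 4 applied to $\pi_q$ finishes the proof. Otherwise split $\pi$ at $(q,q+r)$; the states of $\pi_2$ after the first lie in $[q+r,q+\delta]$. Choose $x\in X$ with $y(0)\in F^j(x)$. Since $y(0)\ge c_0\ge x$, Proposition 5 replaces $\pi_1$ by a process $\pi'$ from $y(0)$ to $x$, which can be closed in $j$ more steps. By \eqref{closed},
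$$
0\le S(\pi')+j\le S(\pi_1)+2\ve|\pi_1|+C+j,
$$
and \eqref{goal} follows. \hf

\begin{thebibliography}{99}

\bibitem{BC} L. S. Block and W. A. Coppel, Dynamics in One Dimension, Lecture Notes in Mathematics 1513, Springer, Berlin, 1992.

\bibitem{BGS} V. Borkar, V. Gaitsgory and I. Shvartsman, LP Formulations of Discrete Time Long-Run Average Optimal Control Problems: The Non-Ergodic Case, {\em SIAM J. Control Optim.}, 57:3 (2019), pp. 1783--1817.

\bibitem{G} A. Gaunersdorfer, Time Averages for Heteroclinic Attractors, {\em SIAM J. Appl. Math.}, 52 (1992), pp. 1476--1489.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, Tauberian Theorems Concerning Power Series and Dirichlet's Series Whose Coefficients Are Positive, {\em Proc. London Math. Soc.}, 13 (1914), pp. 174--191.

\bibitem{K} D. Khlopin, Tauberian Theorem for Value Functions, {\em Dynamic Games and Applications}, 8 (2018), pp. 401--422.

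\bibitem{LS} E. Lehrer and S. Sorin, A Uniform Tauberian Theorem in Dynamic Programming, {\em Math. Oper. Res.}, 17:2 (1992), pp. 303--307.

\bibitem{OV} M. Oliu-Barton and G. Vigeral, A Uniform Tauberian Theorem in Optimal Control, {\em Annals of the International Society of Dynamic Games}, 12 (2013), pp. 199--215.

\bibitem{QR} M. Quincampoix and J. Renault, On the Existence of a Limit Value in Some Nonexpansive Optimal Control Problems, {\em SIAM J. Control Optim.}, 49 (2011), pp. 2118--2132.

\bibitem{R} J. Renault, Uniform Value in Dynamic Programming, {\em J. Eur. Math. Soc.}, 13:2 (2011), pp. 309--330; arXiv:0803.2758.

\bibitem{S} I. Shvartsman, Lack of Equality between Abel and Ces\`aro Limits in Discrete Optimal Control and the Implied Duality Gap, arXiv:2010.14676 (2020).

\end{thebibliography}
\end{document}
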